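# Locating a Variance Jump in Gaussian Regression with a Merely Bounded Mean

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A change point of the variance function is usually found from residuals, which requires a smooth regression function. We ask what remains possible in random design regression with Gaussian errors when the regression function is only known to be bounded by $B$. A jump of fixed size in a piecewise Lipschitz variance can still be located at rate $n^{-1}$. For a piecewise constant variance we determine the minimax error for all jump sizes $\Delta\le 1/2$ and all $B$ in a bounded range, up to constant factors in the error and in the sample size. If the two variance levels are known and $B/\sqrt\Delta$ is fixed, the error has order $\min\{1,1/(n\Delta^{2N})\}$. The integer $N$ rises by one whenever $B/\sqrt\Delta$ reaches the largest zero of a Hermite polynomial. If the levels are unknown, an explicit amount must be subtracted from the jump, and this can cost a power of $n$.

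KEY WORDS. *Change point; Gaussian mixture; Hellinger distance; Hermite polynomial; Minimax rate; Variance function.*

## 1. Introduction

Methods for estimating a variance function begin by removing the mean, either by smoothing or by differencing. Both devices fail if the mean oscillates between neighbouring design points, because such oscillation looks like extra noise. It is then unclear whether an abrupt change in the noise level can be located at all.

We study this question for independent observations from the model
$$Y_i=m(X_i)+v^{1/2}(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $v$ jumps at an unknown point $\tau$. Kang and Huh (2002) estimate $\tau$ at rate $n^{-1}$ from one-sided averages of squared residuals. They require $m$ to be Lipschitz and put only moment conditions on the errors. We take the errors to be Gaussian and require only that $|m|\le B$.

When the mean is zero, a jump of size $\Delta$ can be located with error of order $1/(n\Delta^2)$; see Wang, Yu and Rinaldo (2021) for the multivariate problem. Gao, Shang, Du and Robertson (2019) allow a smooth trend. In classical change-point problems, ignorance of the parameters on the two sides does not affect the order of the error (Yu, 2015; Verzelen et al., 2023). The effect of a Hölder mean on inference about the variance was studied by Wang, Brown, Cai and Levine (2008), Shen et al. (2020), Kotekal and Kundu (2023) and Aronow and Lopatto (2026).

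The closest work without smoothness is Kotekal (2024). It shows that a constant variance can be estimated from normal observations with bounded means, with minimax error of order $\log\log n/\log n$. That rate determines the *logarithm* of the sample size needed to separate two variances, up to a constant factor. To find the location error we need the sample size itself, up to a constant factor.

Theorem 1 gives this sample size explicitly. Theorem 2 deduces the minimax location error, and shows that the two unknown levels are not harmless nuisance parameters. For example, let $B>0$ be fixed and $\Delta=\gamma B^2\log\log n/\log n$ with $\gamma>1$. The error is $n^{-1+1/(2\gamma)+o(1)}$ with known levels and $n^{-1+1/(2\gamma-1)+o(1)}$ with unknown levels. Theorem 3 extends the latter rate, and the rate $n^{-1}$ for a fixed jump, to piecewise Lipschitz variance functions.

Several of our tools have earlier sources. Gaussian quadrature was used to imitate a normal law by Wu and Verdú (2010) and Wu and Yang (2020); see also Ma, Wu and Yang (2024) and Bui (2026). Random mean functions that imitate noise appear in Wang et al. (2008). Lindsay (1989) estimates a mixture variance by checking whether deconvolved moments are feasible. The positivity argument in Lemma 1 is of the kind used in linear programming bounds for codes (Cohn and Kumar, 2007).

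## 2. Estimators and minimax properties

Fix $B_0>0$, $f_0\in(0,1]$ and $\alpha\in(0,1/2)$. For $0<\Delta\le1/2$, $0\le B\le B_0$ and $L\ge0$, consider the following conditions.

(A.1) For some $\tau\in[1/4,3/4]$, the function $v:[0,1]\to[1/2,2]$ is $L$-Lipschitz on $[0,\tau]$ and on $(\tau,1]$. Its one-sided limits at $\tau$ satisfy $v_-\le1$ and $v_+-v_-\ge\Delta$.

(A.2) The $X_i$ are i.i.d. on $[0,1]$ with density $f\ge f_0$.

(A.3) The function $m$ is measurable and $|m|\le B$.

(A.4) The $\varepsilon_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the design.

By subtraction, (A.3) also covers any mean that is known up to a uniform error $B$.

Let $r_n$ be the infimum of all $r$ for which some estimator satisfies $\Pr(|\widehat\tau-\tau|>r)\le\alpha$ throughout this class. Let $r_n^0$ be the same quantity for the subclass with known levels, in which $v=1$ on $[0,\tau]$ and $v=1+\Delta$ on $(\tau,1]$. Estimators may use the constants that define the class. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $B_0,f_0,\alpha$. The letter $Z$ denotes a standard normal variable.

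Let $H_j$ be the monic Hermite polynomials, so that $H_{j+1}=xH_j-jH_{j-1}$ and $H_j'=jH_{j-1}$. Let $x_j$ be the largest zero of $H_j$. Thus $x_1=0$, $x_2=1$ and $x_3=\sqrt3$. For $0<\delta\le1/2$ put $b=B/\sqrt\delta$, and define $N\geq 1$ and $\theta$ by
$$x_N\le b<x_{N+1},\qquad \theta=1-\frac{bH_N(b)}{H_N'(b)}.\tag{2}$$
The ratio $H_N'/H_N$ is the sum of $1/(x-z)$ over the zeros $z$ of $H_N$, so $xH_N/H_N'$ is strictly increasing on $[x_N,\infty)$. Hence $\theta$ falls from 1 to 0 as $b$ runs from $x_N$ to $x_{N+1}$. Define
$$I(\delta)=I_B(\delta)=\theta^2T_N+(1-\theta^2)T_{N+1},\qquad T_j=\delta^{2j}\Big/\binom{2j}{j},\tag{3}$$
and put $I(\delta)=0$ for $\delta\le0$. Since $T_{j+1}<T_j$, the function $I$ is strictly increasing on $[0,1/2]$. It is jointly continuous in $(\delta,B)$, and $I(\delta)\le\delta^2/2$. We write its inverse in the form
$$\omega(k)=\omega_B(k)=\sup\{\delta\le1/2:\ kI(\delta)\le1\}.$$

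We first construct a lower estimate of a common variance. Set
$$R=H_{N+1}+\theta NH_{N-1},\qquad P(x)=\frac{R(x)^2}{x^2-b^2},\qquad p(x)=\frac{P(x/\sqrt\delta)}{\theta N!}.\tag{4}$$
Lemma 1 shows that $P$ is a polynomial of degree $2N$. Let $p_s(y)=Ep(y+\mathrm i\sqrt s\,Z)$, which is the unbiased estimator of $p(\mu)$ from one $\mathcal N(\mu,s)$ observation. Given responses $Y_1,\dots,Y_k$, put $\lambda=8\sqrt N$ and
$$\widehat v_\delta=\min\Big\{s\in[0,1]:\ \sum_{i=1}^kp_s(Y_i)\le\tfrac14e^{-2\lambda^2\delta-\lambda^2s/2}\sum_{i=1}^k\cosh\lambda Y_i\Big\},\tag{5}$$
with $\min\emptyset=\infty$.

Two adjustments are made before (5) is computed. First, $\delta$ is lowered to $\delta_0=e^{-256}$ if it is larger. Then $B$ is raised to $x_{N+1}\sqrt\delta$ if $\theta^2T_N<T_{N+1}$. The quantities in (2)–(4) are recomputed after each adjustment. We make no attempt to obtain usable constants.

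To estimate $\tau$ when $L=0$, split the jump as $\Delta=\delta_1+\delta_2$.

1. Compute $\widehat v_{\delta_1}$ from the observations with $X_i\le1/4$, and put $a=\widehat v_{\delta_1}+\delta_1$.
2. Order the data by $X_i$ and form consecutive blocks of size $k$, discarding any remainder. Give block $j$ the label $\ell_j=1$ if its value of $\widehat v_{\delta_2}$ exceeds $a$, and $\ell_j=-1$ otherwise.
3. Let $\widehat\jmath$ minimize $\ell_1+\dots+\ell_j$ over $0\le j\le n/k$, and put $\widehat\tau=X_{(\widehat\jmath k)}$, where $X_{(0)}=0$.

The first theorem shows that $1/I(\delta)$ is the order of the number of observations needed to resolve a variance difference $\delta$.

**Theorem 1.** *Let $0<\delta\le1/2$ and $0\le B\le B_0$.*

*(a) For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$ and $B_0$, with the following property. Let $Y_i\sim\mathcal N(\mu_i,v)$, $i\le k$, be independent, with $|\mu_i|\le B$, $0<v\le2$ and $kI(\delta)\ge C_\eta$. Then, with probability at least $1-\eta$,*
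$$\widehat v_\delta>v-\delta,\qquad\text{and also}\quad \widehat v_\delta\le v\ \text{ if } v\le1.\tag{6}$$

*(b) Let $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. With the infimum taken over all laws $G,G'$ on $[-B,B]$,*
$$cI(\delta)\le\inf_{G,G'}h^2\big(G*\mathcal N(0,1),\,G'*\mathcal N(0,1+\delta)\big)\le CI(\delta).$$

Our main result concerns the location error. Write $\psi_n(\delta)=\min\{1,1/(nI(\delta))\}$, which equals 1 for $\delta\le0$.

**Theorem 2.** *Assume (A.1)–(A.4) with $L=0$. For all $n\ge1$, $0<\Delta\le1/2$ and $0\le B\le B_0$,*
$$c\,\psi_n(\Delta)\le r_n^0\le C\psi_n(\Delta),\tag{7}$$
$$c\,\psi_n\big(\Delta-\omega(Cn)\big)\le r_n\le C\psi_n\big(\Delta-\omega(cn)\big).\tag{8}$$

If $B=0$, then $I(\delta)=\delta^2/2$, and both statements give the classical order $\min\{1,1/(n\Delta^2)\}$. In general the whole sample leaves an uncertainty $\omega(n)$ about the levels, and only the rest of the jump is available for locating it. The next result shows that the classical rate is the first of an infinite sequence. We put $x_1^{-2}=\infty$.

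**Corollary 1.** *Assume the conditions of Theorem 2, and let $\Delta=\gamma B^2$ with $\gamma>0$ fixed. The implied constants below may depend on $\gamma$ and $\beta$.*

*(a) If $x_{N+1}^{-2}<\gamma\le x_N^{-2}$, then $r_n^0\asymp\min\{1,1/(n\Delta^{2N})\}$.*

*(b) Let $B^2=n^{-\beta}$, where $K-1<1/(2\beta)<K$ for an integer $K\ge2$. If $1\le N<K$ and*
$$x_{N+1}^{-2}+x_K^{-2}<\gamma<x_N^{-2}+x_K^{-2},$$
*then $r_n\asymp1/(n\Delta^{2N})$ as $n\to\infty$. If $\gamma<2x_K^{-2}$, then $\liminf r_n>0$.*

Now let $B>0$ be fixed. It is known that $x_N^2=4N-4\xi N^{1/3}+O(1)$, where $-\xi=-2.338\ldots$ is the largest zero of the Airy function (Olver et al., 2010, §18.16(v)). Since $T_{N+1}\le I(\delta)\le T_N$, it follows that
$$\log\frac1{I(\delta)}=\Big\{\frac{B^2}{2\delta}+2\xi\Big(\frac{B^2}{4\delta}\Big)^{1/3}+O(1)\Big\}\log\frac2\delta,\qquad \omega(k)\sim\frac{B^2\log\log k}{2\log k},\tag{9}$$
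as $\delta\to0$ and $k\to\infty$. Both relations are uniform for $B$ in compact subsets of $(0,\infty)$.

**Theorem 3.** *Assume (A.1)–(A.4) with $B>0$ and $L\ge0$ fixed.*

*(a) If $\Delta$ is fixed, then $c/I(\Delta)\le\liminf nr_n\le\limsup nr_n\le C/I(\Delta)$.*

*(b) Let $\Delta=\gamma B^2\log\log n/\log n$ with $\gamma>0$ fixed. If $\gamma>1$, then $r_n=n^{-1+1/(2\gamma-1)+o(1)}$. If $\gamma<1$, then $\liminf r_n>0$.*

Thus the rate $n^{-1}$ needs no smoothness of the mean, although the factor $\Delta^{-2}$ is replaced by the much larger $1/I(\Delta)$. In the setting of (b), (7) and (9) give $r_n^0=n^{-1+1/(2\gamma)+o(1)}$ for every $\gamma>1/2$, and $\liminf r_n^0>0$ for $\gamma<1/2$. Ignorance of the levels therefore doubles the smallest jump that can be located consistently.

**Remark.** *Condition (A.4) cannot be replaced by moment conditions. Suppose the errors are symmetric random signs and $B\ge\sqrt2$. The variable $\sqrt{v_+}\,\varepsilon+\sqrt{v_-}\,\varepsilon'$ can then be read as a bounded random mean plus noise of either variance. The lower bound argument of Section 4 shows that no estimator of $\tau$ is uniformly consistent.*

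## 3. Numerical illustration

The values below come from the formulas of Section 2; no simulation is involved. The first three regimes of Corollary 1(a) are as follows, when $n\Delta^{2N}\ge1$.

| $b^2=B^2/\Delta$ | $N$ | $\theta$ | order of $nr_n^0$ |
|---|---|---|---|
| $[0,1)$ | 1 | $1-b^2$ | $\Delta^{-2}$ |
| $[1,3)$ | 2 | $(3-b^2)/2$ | $\Delta^{-4}$ |
| $[3,3+\sqrt6)$ | 3 | $(6b^2-b^4-3)/(3b^2-3)$ | $\Delta^{-6}$ |

To see the effect of unknown levels, take $B^2=n^{-1/7}$ and $\Delta=\gamma B^2$. Then $K=4$ and $x_4^{-2}=0.1835\ldots$. The ranges of $\gamma$, with rounded endpoints, are:

| minimax error | known levels | unknown levels |
|---|---|---|
| $n^{-5/7}$ | above 1 | above 1.184 |
| $n^{-3/7}$ | 0.333 to 1 | 0.517 to 1.184 |
| $n^{-1/7}$ | 0.184 to 0.333 | 0.367 to 0.517 |
| no consistency | below 0.184 | below 0.367 |

## 4. Proofs

The zeros of $H_j$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{j-1}$. Hence $\sqrt{j-1}\le x_j\le2\sqrt{j-1}$, and
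$$N\delta\le B^2+1,\qquad B^2\le4N\delta.\tag{10}$$
In particular, for each fixed $\delta>0$, $I(\delta)$ is bounded away from zero uniformly in $B\le B_0$. We also use
$$M!/(M-l)!\ge(M!)^{l/M}\ge(M/e)^l,\qquad 0\le l\le M.\tag{11}$$

Let $S$ be the symmetric tridiagonal matrix of order $N+1$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1},\sqrt{(1-\theta)N}$. Its characteristic polynomial is $xH_N-(1-\theta)H_N'=R$. By (2) and the monotonicity noted there, $b$ is the largest zero of $R$. By symmetry, all zeros of $R$ lie in $[-b,b]$.

**Lemma 1.** *$P$ is an even monic polynomial of degree $2N$. All its zeros lie in $[-b,b]$, and $P\le0$ on that interval. For all real $y$ and all $w\ge1$,*
$$EP(y+\sqrt wZ)\ge\theta N!\,\max\{(1+y^2/N)^N,\ w^N\}.$$

*Proof.* We have $H_j(b)>0$ for $j<N$. Put $\kappa=H_N(b)/H_{N-1}(b)$, so that $b\kappa=(1-\theta)N$, and let
$$D(x)=\frac{(N-1)!}{H_{N-1}(b)}\sum_{j<N}\frac{H_j(b)H_j(x)}{j!},\qquad \widetilde D(x)=(-1)^{N-1}D(-x).$$
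The Christoffel–Darboux formula gives $(x-b)D=H_N-\kappa H_{N-1}$, and hence $(x+b)\widetilde D=H_N+\kappa H_{N-1}$. So $q=(D+\widetilde D)/2$ satisfies
$$(x^2-b^2)q=xH_N-b\kappa H_{N-1}=R.$$
Therefore $P=(x^2-b^2)q^2=Rq$, which proves the first assertions.

Write $U\succeq V$ if $U-V$ has nonnegative coefficients in the basis $(H_j)$. The polynomial $q$ consists of the terms of $D$ with $j\equiv N-1\pmod 2$, so $q\succeq H_{N-1}$. The linearization formula
$$H_iH_j=\sum_r r!\binom ir\binom jrH_{i+j-2r}$$
has nonnegative coefficients. Thus $P\succeq RH_{N-1}\succeq\theta(H_{N+1}H_{N-1}+NH_{N-1}^2)$. The coefficient of $H_{2l}$ in the last bracket is
$$\frac{(N+1)!}{(l+1)!}\binom{N-1}{l-1}+\frac{N!}{l!}\binom{N-1}l\ \ge\ \frac{N!}{l!}\binom Nl,\qquad 0\le l\le N.$$
Only even indices occur in $P$, and
$$EH_{2l}(y+\sqrt wZ)=E(y+\sqrt{w-1}\,Z)^{2l}\ge\max\{y^{2l},\ l!\,(w-1)^l\}.$$
Summing over $l$ and using $l!\le N^l$ completes the proof. ∎

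**Lemma 2.** *For $0<\delta\le1/2$ there is a law $G_\delta$ on $[-B,B]$ such that, for all $u\ge1$,*
$$h^2\big(G_\delta*\mathcal N(0,u-\delta),\ \mathcal N(0,u)\big)\le CI(\delta).$$

*Proof.* Let $A$ have the spectral distribution of $S$ at the first coordinate vector. Then $A$ is symmetric and $|A|\le b$. Let $G_\delta$ be the law of $\sqrt\delta A$. We may assume $\delta\le1/60$, since otherwise $I(\delta)\ge c$. Bounding $h^2$ by the chi-square divergence and applying Mehler's formula gives
$$h^2\le\sum_{r\ge1}\delta^{2r}\,\frac{\{EH_{2r}(A)\}^2}{(2r)!}.\tag{12}$$

We use the path expansion of moments (Flajolet, 1980). The moment $EZ^{2r}$ is a sum over nonnegative simple walks of length $2r$ from 0 to 0. The weight of a walk is the product of the starting heights of its $r$ downward steps. Expanding $S^{2r}$ gives the same sum for $EA^{2r}$, except that a step down from $N$ has weight $(1-\theta)N$, and walks that exceed $N$ have weight zero.

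By reflection, at most $\binom{2r}{r-M}$ walks reach height $M$. Each has weight at most $M!\,r^{r-M}$. Their total weight is therefore at most
$$e_M(r)=M!\,\frac{(2r^2)^{r-M}}{(r-M)!},$$
which we take to be zero for $r<M$. A walk of maximal height $N$ steps down from $N$ at most $r-N+1$ times. Hence
$$0\le EZ^{2r}-EA^{2r}\le(r-N+1)\theta e_N(r)+e_{N+1}(r).$$

The coefficient of $x^{2r-2i}$ in $H_{2r}$ has modulus at most $(2r^2)^i/i!$, and
$$\sum_i\frac{(2r^2)^i}{i!}\,e_M(r-i)\le2^{r-M}e_M(r).$$
Since $EH_{2r}(Z)=0$ for $r\geq 1$, we obtain
$$|EH_{2r}(A)|\le(r-N+1)\,\theta\,2^{r-N}e_N(r)+2^{r-N-1}e_{N+1}(r).$$

Let $M\in\{N,N+1\}$ and $r=M+l$. By (11) and the inequality $r^l\le2^l(M^l+e^l\,l!)$,
$$\frac{\delta^{2r}\{2^le_M(r)\}^2}{(2r)!}\le T_M\Big\{\frac{(2e\delta r)^l}{l!}\Big\}^2\le T_M\Big\{\frac{(4e\delta M)^l}{l!}+2^{-l}\Big\}^2.$$
By (10), $\delta M\le C$. The right side, multiplied by $(l+1)^2$, therefore sums over $l\geq 0$ to at most $CT_M$. So (12) is at most $C(\theta^2T_N+T_{N+1})\le2CI(\delta)$. ∎

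**Proof of Theorem 1.** (a) Neither adjustment weakens the conclusion (6). After both, the quantity $J=\theta^2T_N$ is at least $c$ times the original $I(\delta)$. Indeed, $I(\delta_0)\ge c$, we always have $I\le2\max\{\theta^2T_N,T_{N+1}\}$, and raising $B$ replaces $(N,\theta)$ by $(N+1,1)$.

From now on all symbols have their adjusted values. By (10), $B$ and $\Lambda=\lambda^2\delta$ are at most $C$. It suffices to show that (6) holds with probability tending to one, uniformly, as $kJ\to\infty$.

*Step 1: a second moment bound.* Let $c_j=p^{(j)}(x)/j!$. Then $p_v(x+\sqrt vZ)=\sum_jc_jv^{j/2}H_j(Z)$, which has second moment $\sum_jv^jj!\,c_j^2$. By Lemma 1,
$$\theta N!\,\delta^Np(x)=\prod_{i=1}^N(x^2-z_i^2),\qquad |z_i|\le B.$$
So $\theta N!\,\delta^Nc_{2N-l}$ is the coefficient of $w^l$ in $\prod_i\{(1+xw)^2-z_i^2w^2\}$. On the circle $|w|=2/\sqrt N$, this product has modulus at most $\exp(4\sqrt N|x|+4B^2)$. Cauchy's estimate and (11) give
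$$(2N-l)!\,c_{2N-l}^2\le J^{-1}(e/8)^l\,e^{\lambda|x|+8B^2}.$$
Consequently, for all real $x$,
$$Ep_v(x+\sqrt vZ)^2\le CJ^{-1}(1\vee v)^{2N}e^{\lambda|x|}.\tag{13}$$

Define
$$W=\frac1k\sum_i\cosh\lambda\mu_i\ge1,\qquad \widehat W=\frac{e^{-\lambda^2v/2}}k\sum_i\cosh\lambda Y_i,$$
$$g(z)=\frac1k\sum_i\{p_v(Y_i+z)-p(\mu_i+z)\}.$$
The summands of $g(z)$ are independent and centred, so (13) yields
$$E|g(z)|\le C(kJ)^{-1/2}\,W\,(1\vee v)^Ne^{\lambda|z|/2}.\tag{14}$$
Also $E\widehat W=W$, and by (10),
$$k\operatorname{Var}\widehat W\le e^{2\lambda^2+2\lambda B}\le e^{160N}\le\delta^{-2N}\le1/J.$$
We may therefore work on the event $W/2\le\widehat W\le3W/2$.

*Step 2: the true variance is accepted.* Suppose $v\le1$, and divide both sides of the inequality in (5) by $k$. At $s=v$ the left side is at most $g(0)$, because $p(\mu_i)\le0$. The right side is at least $e^{-2\Lambda}W/8$. By (14) and Markov's inequality, $\widehat v_\delta\le v$ with probability tending to one.

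*Step 3: all values $s\le v-\delta$ are rejected.* For $s\in[0,1]$ with $s\le v-\delta$, the difference $t=v-s$ lies in $[t_0,2]$, where $t_0=\max\{\delta,v-1\}$. The function $32t-\frac14\log(t/\delta)$ is convex, and it is nonpositive at $t=2$ because $\delta\le\delta_0$. Hence
$$e^{\lambda^2t/2}\le e^{\Lambda/2}(t/\delta)^{N/4},\qquad\delta\le t\le2.\tag{15}$$

Let $\varphi_t$ be the $\mathcal N(0,t)$ density. Since $p_s=p_v*\varphi_t$,
$$\frac1k\sum_ip_s(Y_i)=\frac1k\sum_iEp(\mu_i+\sqrt tZ)+\int g\varphi_t.\tag{16}$$
We have $\mu_i^2/(N\delta)\le4$, and $\log(1+y)\ge y/3$ on $[0,4]$. Taking the geometric mean of the two bounds in Lemma 1 gives
$$Ep(\mu_i+\sqrt tZ)\ge(t/\delta)^{N/2}e^{\mu_i^2/(6\delta)}\ge(t/\delta)^{N/2}e^{\lambda|\mu_i|-3\Lambda/2}.$$
So the first term on the right of (16) is at least $e^{-3\Lambda/2}(t/\delta)^{N/2}W$. By (15), the right side of the inequality in (5), divided by $k$, is at most $3/8$ of this quantity. It remains to show that
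$$\Xi=\sup_{t_0\le t\le2}(t/\delta)^{-N/2}\int|g|\varphi_t$$
is below $e^{-3\Lambda/2}W/2$ with probability tending to one.

Let $t_j=2^jt_0$, for those $j\geq 0$ with $t_j\le2$. For $t\in[t_j,2t_j]$ we have $\varphi_t\le\sqrt2\,\varphi_{2t_j}$. Moreover
$$(1\vee v)^N\int e^{\lambda|z|/2}\varphi_{2t_j}(z)\,dz\le2e^{Nt_j+\lambda^2t_j/4}\le2e^{\lambda^2t_j/2}.$$
By (14) and (15),
$$E\,\Xi\le C(kJ)^{-1/2}W\sum_j(t_j/\delta)^{-N/4}\le C(kJ)^{-1/2}W.$$
Markov's inequality finishes the proof of (a).

(b) The upper bound is Lemma 2 with $u=1+\delta$ and $G'$ the point mass at zero. For the lower bound, take $k=\lceil C_{0.1}/I(\delta)\rceil$ observations from either mixture, and apply (a) conditionally on the means. The event $\{\widehat v_\delta\le1\}$ has probability at least $0.9$ under the first mixture and at most $0.1$ under the second. The total variation distance between the $k$-fold products is at most $(kh^2)^{1/2}$, so $kh^2\ge0.64$. ∎

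**Proof of Theorem 2.** *Upper bounds.* Take $\delta_1=\omega(cn)$ with $c$ small. If $\delta_1\ge\Delta$, there is nothing to prove. Otherwise $nI(\delta_1)=1/c$, and in particular $n\ge1/c$. Put $\delta_2=\Delta-\delta_1$ and $k=\lceil C_{0.1}/I(\delta_2)\rceil$.

For small $c$, the interval $[0,1/4]$ contains at least $f_0n/8\ge C_{\alpha/4}/I(\delta_1)$ design points with probability at least $1-\alpha/4$. By Theorem 1(a), with probability at least $1-\alpha/2$,
$$v_-\le a\le v_-+\delta_1\le v_+-\delta_2.\tag{17}$$

Call a block that lies on one side of $\tau$ *bad* if its statistic $\widehat v_{\delta_2}$ violates (6). Given the design, these blocks are bad independently, each with probability at most $0.1$. This definition does not involve $a$. On the event (17), every such block that is not bad has label $-1$ if it is left of $\tau$ and label $1$ if it is right of $\tau$.

Let $\nu=\#\{i:X_i\le\tau\}$ and $j_*=\lfloor\nu/k\rfloor$. Suppose that (17) holds and $|\widehat\jmath-j_*|=d$. The partial sum at $\widehat\jmath$ is no larger than that at $j_*$, and at most one block straddles $\tau$. So at least $d/2-1$ of the $d$ intervening blocks are bad. By Hoeffding's inequality, the probability of this is at most $Ce^{-cd}$. Summing over $d$, we find a constant $d_0$ such that $|\widehat\jmath k-\nu|\le d_0k$ with probability at least $1-3\alpha/4$.

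Take $C$ large. If $Ck/n\ge1/4$, the asserted bound is trivial. Otherwise, by Chebyshev's inequality, both $(\tau-Ck/n,\tau]$ and $(\tau,\tau+Ck/n]$ contain more than $d_0k$ design points with probability at least $1-\alpha/4$. Then $|\widehat\tau-\tau|\le Ck/n$. This proves the upper bound in (8). For (7), use the same argument with $a=1$ and $\delta_2=\Delta$.

*Lower bounds.* Take the uniform design. Put $\delta_1=\min\{\Delta,\omega(C_1n)\}$, $\delta_2=\Delta-\delta_1$ and $\ell=c_1\psi_n(\delta_2)$, where $C_1$ is large and $c_1\le1/2$ is small. Let $G_0$ be the point mass at zero. Define two laws $Q_0,Q_1$ of $(X,Y)$ by the following conditional laws of $Y$.

| range of $X$ | $Q_0$ | $Q_1$ |
|---|---|---|
| $[0,\frac14]$ | $G_{\delta_1}*\mathcal N(0,1-\delta_1)$ | $\mathcal N(0,1)$ |
| $(\frac14,\frac14+\ell]$ | $\mathcal N(0,1+\delta_2)$ | $G_{\delta_2}*\mathcal N(0,1)$ |
| $(\frac14+\ell,1]$ | $G_{\delta_1}*\mathcal N(0,1+\delta_2)$ | $\mathcal N(0,1+\Delta)$ |

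The noise variance jumps by $\Delta$ at $\tau_0=1/4$ under $Q_0$, and at $\tau_1=1/4+\ell$ under $Q_1$. Both variance functions satisfy (A.1). By Lemma 2,
$$nh^2(Q_0,Q_1)\le Cn\{I(\delta_1)+\ell I(\delta_2)\}\le C(C_1^{-1}+c_1)<(1-2\alpha)^2.$$
Hence, for $r<\ell/2$, every estimator satisfies $Q_j^{\otimes n}(|\widehat\tau-\tau_j|>r)>\alpha$ for $j=0$ or $j=1$.

It remains to pass to nonrandom mean functions. Divide each of the three intervals into $M$ equal cells. Let $m$ be constant on each cell, with independent values drawn from the mixing law in the table, and zero where none is shown. Every realization satisfies (A.3).

Given any design with no two points in the same cell, the law of the responses averaged over $m$ is the same as under $Q_j^{\otimes n}$. The probability of such a design tends to one as $M\to\infty$. So for large $M$ some realization of $m$ has error probability above $\alpha$, and $r_n\ge\ell/2$. Taking $\delta_1=0$ gives the lower bound in (7). ∎

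**Proof of Corollary 1.** If $b$ stays in a compact subset of $[x_N,x_{N+1})$, then $I(\delta)\asymp\delta^{2N}$. With (7) this gives (a).

In (b), the same fact shows that $nI(B^2/y^2)$ tends to infinity for fixed $0<y<x_K$, and to zero for fixed $y\ge x_K$. Hence both $\omega(cn)/B^2$ and $\omega(Cn)/B^2$ tend to $x_K^{-2}$. Both arguments of $\psi_n$ in (8) are therefore $(\gamma-x_K^{-2}+o(1))B^2$, and the assertions follow. ∎

**Proof of Theorem 3.** The class contains the class with $L=0$. The lower bounds therefore follow from (8), (9) and the continuity of $I$. For the upper bounds, put
$$M=\lceil\log^3n\rceil,\qquad K=\lceil\log n\rceil,\qquad \zeta=4L/M,\qquad \rho_n=B^2\log\log n/\log n.$$
All $o(1)$ terms below are uniform over the class.

*Step 1: reduction to a step function.* Divide $[0,1]$ into $M$ equal cells, and let cell $i_*$ contain $\tau$. Let $v^*$ equal the infimum of $v$ on each cell, with the two parts of cell $i_*$ treated separately. Then $0\le v-v^*\le L/M$.

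At each $x$ with $v(x)>v^*(x)$, apply Lemma 2 with $u=1$, with $\delta=1-v^*(x)/v(x)\le2L/M$, and with mean bound $x_K\sqrt\delta=o(1)$. For these parameters $I=T_K\le(2L/M)^{2K}=o(1/n)$. Now rescale by $v^{1/2}(x)$ and shift by $m(x)$.

Up to an error $o(1)$ in total variation, we may thus assume the following. Conditionally on the design and on auxiliary variables, the $Y_i$ are independent $\mathcal N(\mu_i,v^*(X_i))$, with
$$|\mu_i|\le B'=B+2\sqrt{KL/M}=B+o(1).$$

*Step 2: a preliminary location.* With probability $1-o(1)$, every cell contains at least $f_0n/(2M)$ points. Split the observations in each cell into $2K+1$ groups, each of size at least
$$k_1=\Big\lfloor \frac{f_0n}{2M(2K+1)}\Big\rfloor=n^{1-o(1)}.$$
Put $\delta_1=2\omega_{B'/\sqrt2}(k_1/C_{0.1})$. By (9), $\delta_1\sim\rho_n/2$.

In each group, compute (5) from the values $Y_i/\sqrt2$, with parameters $\delta_1/2$ and $B'/\sqrt2$. Let $V_i$ be twice the median of these statistics in cell $i$. By Theorem 1(a) and Hoeffding's inequality, with probability at least $1-Me^{-cK}-o(1)=1-o(1)$,
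$$v_i^*-\delta_1<V_i\le v_i^*\qquad\text{for all }i\ne i_*,$$
where $v_i^*$ is the value of $v^*$ on cell $i$.

On this event, $V_{i+1}-V_{i-1}$ is at most $\delta_1+\zeta$ when $|i-i_*|\ge2$, and at least $\Delta-\delta_1-2\zeta$ when $i=i_*$. In (a), and in (b) with $\gamma>1$, we have $\Delta>2\delta_1+3\zeta$ for large $n$. So a maximizer $\widehat\imath$ of $V_{i+1}-V_{i-1}$ satisfies $|\widehat\imath-i_*|\le1$.

*Step 3: refinement.* Put $a=V_{\widehat\imath-2}+\delta_1+2\zeta$ and $\delta_2=\Delta-\delta_1-4\zeta$. On cells $i_*-3,\dots,i_*+3$, the function $v^*$ is within $\zeta$ of $v_-$ to the left of $\tau$, and within $\zeta$ of $v_+$ to the right. On the event of Step 2,
$$v_-+\zeta\le a\le v_+-\zeta-\delta_2,$$
which takes the place of (17).

Let $u=1+\zeta$, and divide the whole ordered sample into blocks of size
$$k=\big\lceil C_{0.1}/I_{B'/\sqrt u}(\delta_2/u)\big\rceil.$$
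In each block, compute (5) from the values $Y_i/\sqrt u$, with parameters $\delta_2/u$ and $B'/\sqrt u$. Multiply the result by $u$, and label the block by comparison with $a$. Minimize the partial sums of the labels over the blocks contained in cells $\widehat\imath-2,\dots,\widehat\imath+2$, and define $\widehat\tau$ as before.

In (a), continuity of $I$ gives $\limsup k\le C/I(\Delta)$. In (b), $\delta_2\sim(\gamma-\frac12)\rho_n$, so (9) gives $k=n^{1/(2\gamma-1)+o(1)}$. In both cases $k=o(n/M)$, so the range of minimization contains $j_*=\lfloor\nu/k\rfloor$.

At most seven blocks within cells $i_*-3,\dots,i_*+3$ straddle a discontinuity of $v^*$. The argument for Theorem 2 therefore applies with $d/2-7$ in place of $d/2-1$. It gives $r_n\le Ck/n$ for large $n$, which proves both upper bounds. ∎
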